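# Decoupling Noise and Sharp Features at the Minimax Rate via Mesh Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy mesh carries one piece of information that a noisy point cloud lacks, its connectivity. We determine how much this information is worth. The unknown surface is closed and piecewise $C^\beta$, $\beta\ge2$, with transversal creases and nondegenerate corners. Its vertices are $h$-dense, polynomially many in $1/h$, and joined by a connected graph with edges of length $O(h)$. They are perturbed by independent, centered, sub-Gaussian noise of size $\sigma\le1$. The noise laws are unknown and may differ between vertices, and $\sigma$ may be far larger than $h$.

We give a polynomial-time method which, given these bounds, recovers the surface, its creases and its corners with Hausdorff error of order
$$h^\beta+\big(\sigma^2h^2\log(1/h)\big)^{\beta/(2\beta+2)},$$
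and we prove that this rate is minimax optimal. For $\beta=2$ we need a growth condition on the graph, or else lose a factor $\log^{1/3}(1/h)$. The rate is that of smooth regression with a known parametrization. We also find, up to logarithms, the minimax rate for every edge length between $h$ and $\sigma$, and we find the order of the smallest detectable crease angle. Finally, linear filters whose weights depend only on the connectivity are suboptimal by a power of $h$ for fixed $\sigma$ and $\beta>2$, even on a sphere.

**Keywords:** Mesh denoising, sharp feature, minimax rate, errors in variables, polar form

## 1 Introduction

Scanned models of man-made objects consist of smooth patches that meet along creases and at corners, and all of their vertices are measured with error. A denoising method has to remove this error and still put the creases and corners in the right place. Many methods do so convincingly on examples, but little is known about the accuracy that can be reached.

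Wang et al. [2012] took a statistical view of this question. They smooth the mesh with its graph Laplacian and state a convergence rate for $C^2$ surfaces under i.i.d. noise along the normals. They then extract features from the residual by $\ell_1$-analysis, without an error bound for this step. They report that correct connectivity makes their scheme robust to very heavy noise, and they list non-i.i.d. noise and unreliable graphs as limitations. This raises the question that we answer here: *given the connectivity, how accurately can a surface and its features be separated from noise of unknown law?*

There are three obstacles. First, connectivity does not provide a parametrization. If the noise is isotropic and of fixed size, a vertex of a mesh with spacing $h$ cannot in general be located more accurately than $\sqrt h$. Second, the noise enters all three coordinates, so a polynomial fitted to the noisy vertices has a bias that does not vanish as the mesh is refined. Third, the features have unknown locations, and the window needed to average out the noise is much wider than the accuracy we seek.

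Our approach has two phases. In the first, we use the graph to group vertices and to treat neighbors as repeated measurements of nearly the same point. This gives accurate *polynomial moments* of small groups of clean vertices, although no single vertex is known accurately. In the second, we fit implicit polynomial sheets to these moments. We then recover the corners, the creases and the patches, in this order.

**Contributions.** The results concern piecewise $C^\beta$ surfaces with nondegenerate features, $h$-dense vertices, and independent centered sub-Gaussian noise of size $\sigma\le1$. Section 3 gives the precise model. Put $\lambda=\log(1/h)$ and
$$T=h^\beta+(\sigma h\sqrt\lambda)^{\beta/(\beta+1)}. \tag{1}$$

- **Optimal recovery (Theorem 1).** With edges of length $O(h)$, the surface and its features are recovered with error $O(T)$, which is optimal. For $\beta>2$ the graph need only be connected, so a spanning tree suffices. For $\beta=2$ we assume quadratic growth of graph balls, or lose a factor $\lambda^{1/3}$.
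- **The value of connectivity (Theorem 2).** Over connected graphs with edges of length at most $\ell$, where $h\le\ell\le\sigma$, the minimax error is $T+\ell^2+(\sigma^2\ell)^{\beta/3}$, up to logarithms in the last term.
- **The boundary between feature and noise (Theorem 3).** For meshes as in Theorem 1, a crease can be located to within $O(T^{1/\beta})$ wherever its angle exceeds a constant times $T^{1-1/\beta}$. This threshold has the optimal order.
- **Saturation of linear smoothing (Theorem 4).** For $\sigma\ge h$, linear filters determined by the connectivity have worst-case error at least of order $(\sigma h)^{2/3}$, even on a sphere.

## 2 Related Work

### 2.1 Mesh denoising and feature extraction

Laplacian smoothing [Taubin 1995] and bilateral filtering [Fleishman et al. 2003] are the classical methods. Wang et al. [2012] state a mean squared vertex error of order $n^{-2/3}$ for $n$ vertices on a $C^2$ surface (Theorem 1.8 of their supplement). The theory of regression on graphs [Wang et al. 2016; Padilla et al. 2018] likewise bounds errors at the vertices. Our rates for the surface are faster than any possible rate for the vertices.

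Locating a singularity by intersecting one-sided polynomial fits is an established idea. It appears in subcell resolution [Harten 1989] and in robust moving least squares [Fleishman et al. 2005], and our second phase uses it. We know of no earlier minimax rate for a surface or its features from a mesh with general noise.

### 2.2 Manifold estimation from point clouds

Aamari and Levrard [2019] found the optimal rates for smooth manifolds without noise. Polynomial rates under noise of fixed size are known for special laws, such as uniform noise along the normals or in a tube [Genovese et al. 2012a; Aizenbud and Sober 2021]. For Gaussian noise of fixed size, the minimax rate over manifolds of bounded reach is no better than logarithmic [Genovese et al. 2012b].

The closest result is that of Puchkin and Spokoiny [2019]. They obtain the rate $(\sigma^2\log n/n)^{1/3}$ for $C^2$ surfaces under bounded centered noise. When the noise may point in any direction, they require $\sigma\lesssim n^{-2/5}$. Qiao and Yao [2026] obtain the minimax rate for $C^2$ surfaces under Gaussian noise with $\sigma\asymp(\log n/n)^{1/4}$. Sleem et al. [2026] correct the moments in a global implicit fit, for noise from a known parametric family.

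Given connectivity, we obtain the regression rate with noise of fixed size and unknown law, for higher smoothness, and in the presence of sharp features.

### 2.3 Tools from other areas

Fitting errors-in-variables models to group means goes back to Wald [1940]. Hausman et al. [1991] use repeated measurements and instruments in polynomial models. We combine these ideas with the polar forms of geometric design [Ramshaw 1989] and a vertex ordering due to Sekanina [1960]. Padilla et al. [2018] also reduce a graph to a path in order to denoise it.

Our first lower bound is the standard argument for sup-norm regression [Stone 1982]. The lower bound for long edges combines moment matching [Lepski et al. 1999] with the pigeonhole construction of sets with equal power sums (see [Borwein et al. 1999]).

## 3 Overview

Fix $\beta\ge2$ and $L\ge3$, and put $k=\lceil\beta\rceil-1$. Constants $c,C,C_1,\dots$ are positive and depend only on $\beta$ and $L$. We always assume that $h$ is below such a constant. Balls $B(x,t)$ are closed. The quantity $\|F\|_\beta$ is the maximum of the uniform operator norms of $DF,\dots,D^kF$ and the $(\beta-k)$-Hölder constant of $D^kF$. For a polynomial $P$, $\|P\|$ is its largest coefficient in absolute value.

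**Surfaces.** A surface is a finite nonempty family of nonempty compact *cells* in $B(0,L)\subset\mathbb R^3$. A cell has dimension $2$ (a patch), $1$ (a crease) or $0$ (a corner, which is a single point). Let $S_d$ be the union of the cells of dimension at most $d$. Put $S=S_2$, $S_{-1}=\emptyset$, and
$$\delta_d(x)=\min\{1,\operatorname{dist}(x,S_{d-1})\}.$$
We assume that no patch contains another and that each crease lies in exactly two patches. Each patch $Y$ has a function $F_Y:\mathbb R^3\to\mathbb R$ that vanishes on $Y$ and satisfies $\|F_Y\|_\beta\le L$. Every $d$-cell $X$ satisfies the following conditions.

- **(S1) Transversality.** $X$ lies in $3-d$ *defining patches*. Their functions form a map $F_X:\mathbb R^3\to\mathbb R^{3-d}$ whose differential has least singular value at least $1/L$ on $X$. We write $M_X=F_X^{-1}(0)$.
- **(S2) No free boundary.** $X\setminus S_{d-1}$ is open in $M_X$.
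- **(S3) Separation.** If a patch $Y$ does not contain $X$, then $\operatorname{dist}(x,Y)\ge\delta_d(x)/L$ for all $x\in X$.
- **(S4) No cusps.** If $d\ge1$, each $x\in X$ is the start of a 1-Lipschitz path $\gamma:[0,1/L]\to X$ with $\delta_d(\gamma(t))\ge t/L$.

For suitable $L$, this covers closed $C^\beta$ surfaces, closed embedded polyhedral surfaces, and their images under $C^\beta$ diffeomorphisms of space. Corners may have any valence and need not be convex.

**Meshes and noise.** We are given a connected graph $G$ on $n\le h^{-L}$ vertices, and points
$$p_i=s_i+\xi_i,\qquad i=1,\dots,n.$$
The unknown points $s_i$ lie on $S$, and every point of $S$ is within $h$ of one of them. Adjacent vertices satisfy $|s_i-s_j|\le\ell$, where $\ell\ge h$. The $\xi_i$ are independent and satisfy
$$\mathbb E\exp\langle u,\xi_i\rangle\le\exp(\sigma^2|u|^2/2)\quad(u\in\mathbb R^3),\qquad 0<\sigma\le1 .$$
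In particular they are centered. We call such a configuration *admissible*.

A triangulation of $S$ by triangles of diameter at most $h$ gives an example with $\ell=h$. Nothing is assumed about triangle shapes or vertex degrees. We say that $G$ has *quadratic growth* if every graph ball of integer radius $m\le1/h$ has at least $m^2/L$ vertices.

**Error.** An estimator receives $G$, the $p_i$ and the numbers $h,\ell,\sigma,\beta,L$. It returns sets $\hat S_0,\hat S_1,\hat S_2$, and its error is
$$\mathrm{err}=\min\Big\{1,\max_{d=0,1,2}d_H(\hat S_d,S_d)\Big\}.$$
The Hausdorff distance $d_H$ is $0$ if both sets are empty and $\infty$ if exactly one is. The minimax risk $\mathcal R(h,\ell,\sigma)$ is the infimum over estimators of the supremum of $\mathbb E\,\mathrm{err}$ over admissible configurations.

**Phase I: Local moments.** Section 4 turns the data into approximate moments of probability measures that lie exactly on $S$. This is the only phase that uses the graph or any probability.

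**Phase II: Feature recovery.** Section 5 reconstructs all cells from these moments, losing only a constant factor in accuracy.

## 4 Local Moments from Connectivity

### 4.1 The estimator

**Scales.** Put
$$\eta=\begin{cases}\ell+(\sigma\ell\sqrt\lambda)^{1/2}&\text{if $G$ has quadratic growth,}\\ \ell+(\sigma^2\ell\lambda)^{1/3}&\text{otherwise,}\end{cases}\qquad \tau=\min\{\ell,\sigma\sqrt\lambda\},$$
$$\rho=(\sigma h\sqrt\lambda)^{1/(\beta+1)}+\eta,\qquad a=C_1\rho,\qquad \varepsilon=C_2(a^\beta+\tau^2). \tag{2}$$
The constants $C_1,C_2\ge1$ are fixed in the proof. Since $\tau\le\rho$, we have $a^\beta\le\varepsilon\le Ca^2$.

**Blocks.** The vertices of any connected graph can be ordered so that consecutive ones are at graph distance at most 3 [Sekanina 1960]. To do so, traverse a spanning tree depth first, listing vertices of even depth on entry and those of odd depth on exit.

Cut the list into *blocks* of $k+1$ consecutive vertices, and let the last block absorb any remainder. The first vertex of a block $b$ is its *anchor*. The next $k$ vertices, denoted $b1,\dots,bk$, are its *replicates*. Anchors decide which blocks are grouped together, and replicates supply the measurements. The grouping is therefore independent of the noise being averaged.

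**Removing the noise bias.** A polynomial $P$ of degree at most $k$ on $\mathbb R^3$ has a unique *polar form* $\tilde P(x_1,\dots,x_k)$. It is symmetric, is affine in each argument, and satisfies $\tilde P(x,\dots,x)=P(x)$. By independence,
$$\mathbb E\,\tilde P(p_{b1},\dots,p_{bk})=\tilde P(s_{b1},\dots,s_{bk}),$$
whatever the noise laws are. For light noise no correction is needed. We set
$$U_b(P)=\begin{cases}\tilde P(p_{b1},\dots,p_{bk})&\text{if }\ell\le\sigma\sqrt\lambda,\\ \frac1k\sum_jP(p_{bj})&\text{otherwise.}\end{cases}$$

> **Algorithm 1** Estimating local moments
>
> **Input:** the graph $G$ and the points $p_i$
> **Output:** a set $Z$ of centers, and linear functionals $E_z$ on polynomials of degree at most $k$
>
> 1. For each block $b$, let $A_b(m)$ be the set of anchors within graph distance $m$ of its anchor. Choose the integer $m\ge0$ that minimizes $m\ell+\sigma\sqrt{\lambda/|A_b(m)|}$. Let $q_b$ be the mean of the $p_i$ over $A_b(m)$.
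> 2. For $z\in\frac a4\mathbb Z^3\cap B(0,L+1)$, let $I_z=\{b:|q_b-z|\le a\}$. Put $z$ in $Z$ if $|I_z|\ge(\rho/h)^2$.
> 3. For $z\in Z$, let $E_z(P)$ be the mean of $U_b(P)$ over $b\in I_z$.

### 4.2 Accuracy

All proofs are in the supplementary material after the references.

**Proposition 1.** *If $\rho\le c$, then with probability at least $1-Ch^\beta$ the following hold.*

- **(M1)** *Every point of $S$ is within $a$ of $Z$.*
- **(M2)** *For each $z\in Z$ there is a probability measure $\mu_z$ on $S\cap B(z,2a)$ such that $|E_z(P)-\int P\,d\mu_z|\le\varepsilon\|P\|$ for all $P$ of degree at most $k$.*

## 5 Feature Recovery from Local Moments

### 5.1 Fitting sheets

Put $r=Ka$ and $R=4L^2r$, where $K$ is a large constant. A *sheet* at $z\in Z$ is a polynomial $P$ of degree at most $k$ such that
$$\|P\|\le C_3,\qquad \partial_jP(z)=1\ \text{ for some }j\in\{1,2,3\},\qquad |E_{z'}(P)|\le C_4\varepsilon\ \text{ for all }z'\in Z\cap B(z,r). \tag{3}$$
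Finding one amounts to three linear feasibility problems of fixed dimension. If a sheet exists, we keep one and call it $P_z$. Otherwise we *flag* $z$.

### 5.2 Progressive recovery

Let $\mathbb G=\varepsilon\mathbb Z^3\cap B(0,L+1)$. A *$d$-witness* at $x\in\mathbb G$ is a tuple $\mathbf P$ of $3-d$ sheets $P_z$ with three properties:

- their centers $z$ are within $R$ of $x$;
- $|\mathbf P(x)|\le C_5\varepsilon$;
- their unit gradients at $x$ form a matrix with least singular value at least $1/(2L^2)$.

Sheets extend beyond their patches, so a witness near a feature need not lie on a true cell. We therefore start far from the cells of lower dimension and grow toward them. These cells have already been recovered, so we know where to stop.

> **Algorithm 2** Recovering corners, creases and patches
>
> **Input:** $Z$ and the functionals $E_z$
> **Output:** $\hat S_0\subset\hat S_1\subset\hat S_2\subset\mathbb G$
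>
> 1. Fit the sheets by (3).
> 2. Let $\hat S_0$ be the set of grid points that have a 0-witness.
> 3. For $d=1,2$, call $(x,\mathbf P)$ a *seed* if $\mathbf P$ is a $d$-witness at $x$ and $\operatorname{dist}(x,\hat S_{d-1})\ge K_1r$. From each seed, collect $x$ and all points reachable from $x$ by steps of length at most $3\varepsilon$ through grid points $y$ satisfying
> $$|y-x|\le3LK_1r,\qquad|\mathbf P(y)|\le C_6\varepsilon,\qquad\operatorname{dist}(y,\hat S_{d-1})\ge B_d\,\varepsilon. \tag{4}$$
> Let $\hat S_d$ consist of $\hat S_{d-1}$ and all collected points.

The constants $K,K_1,B_1,B_2$ depend only on $\beta$ and $L$. Since $\varepsilon\ge h^\beta$, both algorithms use a number of arithmetic operations polynomial in $1/h$.

**Proposition 2.** *If (M1) and (M2) hold and $a\le c$, then Algorithm 2 gives $d_H(\hat S_d,S_d)\le C\varepsilon$ for $d=0,1,2$.*

## 6 Optimality Results

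In the lower bounds of Theorems 1–3 we assume $L\ge L_0(\beta)$, so that the class contains a cube and its small perturbations. Recall the rate $T$ from (1).

**Theorem 1.** *Let $h\le\ell\le Lh$ and $0<\sigma\le1$. Suppose that $\beta>2$, or that $\beta=2$ and $G$ has quadratic growth. Then for every admissible configuration, Algorithms 1 and 2 give*
$$\mathrm{err}\le CT$$
*with probability at least $1-Ch^\beta$, and hence in expectation. For $\beta=2$ and arbitrary connected $G$, the bound is $C\lambda^{1/3}T$.*

*Conversely, every estimator has worst-case expected error at least $cT$. This holds even if only $S$, or only $S_1$, is to be estimated, the noise is $N(0,\sigma^2I)$, and $G$ is a fixed triangulation with quadratic growth.*

For $n\asymp h^{-2}$ and fixed $\sigma$, the rate is $(\log n/n)^{\beta/(2\beta+2)}$. This is the optimal sup-norm rate for a $C^\beta$ height field observed at known positions [Stone 1982]. The unknown parametrization, the unknown noise laws and the unknown features together cost only a constant factor.

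**Theorem 2.** *For $h\le\ell\le\sigma\le1$,*
$$c\Big[T+\ell^2+\lambda^{-3\beta}(\sigma^2\ell)^{\beta/3}\Big]\le\mathcal R(h,\ell,\sigma)\le C\Big[T+\ell^2+\lambda^{\beta/3}(\sigma^2\ell)^{\beta/3}\Big].$$

For fixed $\sigma$ the risk is thus $h^{\beta/(\beta+1)}+\ell^{\min\{\beta/3,\,2\}}$, up to logarithms. When $\beta=2$, the edge length of a mesh is just short enough for the regression exponent. Smoother surfaces tolerate longer edges, and the penalty changes form at $\beta=6$.

**Weak creases.** The flags of Section 5.1 need no lower bound on crease angles. Call a surface *weakly admissible* if $S$ is the union of its patches, $S_1$ is any closed subset of $S$, and the conditions of Section 3 are imposed only on the patches.

**Theorem 3.** *Let the graph and the noise be as in the first assertion of Theorem 1, and let $S$ be weakly admissible. With probability at least $1-Ch^\beta$:*

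1. *every flagged point is within $CT^{1/\beta}$ of $S_1$;*
2. *every point where two patches meet, with an angle at least $C'T^{1-1/\beta}$ between their tangent planes, is within $CT^{1/\beta}$ of a flagged point.*

*If $C'$ is replaced by a small enough constant, no method can guarantee both properties with probability $3/4$.*

**Comparisons.** Many smoothers output points $\sum_jw_jp_j$ with weights determined by $G$. Examples are Taubin's filter with uniform weights, and the graph Laplacian regularization of Wang et al. [2012] with any preset parameter.

**Theorem 4.** *Let $s_1,\dots,s_n$ lie on the unit sphere at mutual distances at least $h/L$. Let $h\le\sigma\le1$ and $w\in\mathbb R^n$. There is a bijection $\Phi$ of the sphere, changing distances by a factor of at most 2, with the following property. If $p_j=\Phi(s_j)+\xi_j$ with independent $N(0,\sigma^2I)$ noise, then $\sum_jw_jp_j$ is at distance at least $c(\sigma h)^{2/3}$ from the sphere with probability at least $1/2$.*

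For fixed $\sigma$ and $n\asymp h^{-2}$, these filters therefore cannot beat $n^{-1/3}$ on the sphere. Theorem 1, applied with large $\beta$, gives every exponent below $1/2$.

**Limitations.** The method needs the bounds $h,\ell,\sigma,\beta,L$, and its constants are not optimized. It returns labeled point sets rather than a triangulation, and we have not implemented it. Independence of the noise is essential to our proof. The lower bounds concern the whole class of noise laws, and we claim none for the corners alone. Theorem 2 leaves a logarithmic gap, and the graphs in its lower bound need not be triangulations.

## 7 Conclusion and Future Work

Under the assumptions of Theorem 1, connectivity makes the recovery of a piecewise smooth surface and its features as accurate as smooth regression. The reason is that the graph supplies two things: a grouping of vertices that is independent of their noise, and approximate repeated measurements. The two extra terms in Theorem 2 measure the quality of each, and both are necessary.

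**Future work.** It would be useful to choose the scales from the data, as Wang et al. [2012] do for their smoother. It also remains to treat correlated noise, graphs with some wrong edges, and strongly graded meshes, where the error should follow the local vertex density.

## References

AAMARI, E., AND LEVRARD, C. 2019. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist. 47*.

AIZENBUD, Y., AND SOBER, B. 2021. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.

BORWEIN, P., ERDÉLYI, T., AND KÓS, G. 1999. Littlewood-type problems on [0,1]. *Proc. London Math. Soc. 79*.

FLEISHMAN, S., DRORI, I., AND COHEN-OR, D. 2003. Bilateral mesh denoising. *ACM Trans. Graph. 22*.

FLEISHMAN, S., COHEN-OR, D., AND SILVA, C. 2005. Robust moving least-squares fitting with sharp features. *ACM Trans. Graph. 24*.

GENOVESE, C., PERONE-PACIFICO, M., VERDINELLI, I., AND WASSERMAN, L. 2012a. Minimax manifold estimation. *J. Mach. Learn. Res. 13*.

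GENOVESE, C., PERONE-PACIFICO, M., VERDINELLI, I., AND WASSERMAN, L. 2012b. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist. 40*.

HARTEN, A. 1989. ENO schemes with subcell resolution. *J. Comput. Phys. 83*.

HAUSMAN, J., NEWEY, W., ICHIMURA, H., AND POWELL, J. 1991. Identification and estimation of polynomial errors-in-variables models. *J. Econometrics 50*.

LEPSKI, O., NEMIROVSKI, A., AND SPOKOINY, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*.

PADILLA, O., SHARPNACK, J., SCOTT, J., AND TIBSHIRANI, R. 2018. The DFS fused lasso: linear-time denoising over general graphs. *J. Mach. Learn. Res. 18*.

PUCHKIN, N., AND SPOKOINY, V. 2019. Structure-adaptive manifold estimation. arXiv:1906.05014.

QIAO, W., AND YAO, Z. 2026. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.

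RAMSHAW, L. 1989. Blossoms are polar forms. *Comput. Aided Geom. Design 6*.

SEKANINA, M. 1960. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno 412*.

SLEEM, O., KIANI, S., AND LAGOA, C. 2026. RAIN-FIT: learning of fitting surfaces and noise distribution from large data sets. arXiv:2604.03491.

STONE, C. 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Statist. 10*.

TAUBIN, G. 1995. A signal processing approach to fair surface design. In *Proc. SIGGRAPH*.

WALD, A. 1940. The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist. 11*.

WANG, R., YANG, Z., LIU, L., DENG, J., AND CHEN, F. 2012. Decoupling noises and features via weighted $\ell_1$-analysis compressed sensing. Tech. Rep. GCL-2012-03, University of Science and Technology of China.

WANG, Y.-X., SHARPNACK, J., SMOLA, A., AND TIBSHIRANI, R. 2016. Trend filtering on graphs. *J. Mach. Learn. Res. 17*.

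---

# Supplementary Material

## A Proof of Proposition 1

We begin with two geometric lemmas.

**Lemma A.1.** *There are constants $c_0\le1/4$ and $C_0$ such that the following hold for every $d$-cell $X$ with $d\ge1$ and every $x\in X$.*

*(a) $M_X\cap B(x,c_0)$ is covered by a graph parametrization $g:\{|u|\le c_0\}\to M_X$ over the tangent space at $x$. It satisfies $g(0)=x$, $\|g\|_\beta\le C_0$, and $|u-u'|\le|g(u)-g(u')|\le2|u-u'|$.*

*(b) $M_X\cap B(x,c_0\delta_d(x))\subset X$. If $d=2$, then $S$ and $M_X$ coincide in $B(x,c_0\delta_2(x)/L)$.*

*(c) If $|y-x|+C_0|F_X(y)|\le c_0\delta_d(x)$, then $\operatorname{dist}(y,X)\le C_0|F_X(y)|$.*

*Proof.* The implicit function theorem and (S1) give (a). They also give $\operatorname{dist}(y,M_X)\le C_0|F_X(y)|$ for $y\in B(x,c_0)$.

For (b), assume $\delta_d(x)>0$ and let $|u|\le c_0\delta_d(x)$. The path $g(tu)$, $0\le t\le1$, avoids $S_{d-1}$. The set of $t$ with $g(tu)\in X$ contains $0$, is closed, and is open by (S2). Hence $g(u)\in X$. The second statement follows from (S3).

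For (c), the point of $M_X$ nearest to $y$ lies in the first ball of (b). ∎

**Lemma A.2.** *For $x\in S$ and $Ch\le t\le1/L$, the ball $B(x,t)$ contains at least $c(t/h)^2$ of the $s_i$. In particular $n\ge ch^{-2}$.*

*Proof.* Follow the path of (S4) in a patch containing $x$ for time $t/2$. By Lemma A.1, $S\cap B(x,3t/4)$ contains a graph over a disc of radius $ct$. This graph contains $c(t/h)^2$ points at mutual distances at least $3h$, and each has its own vertex within $h$. ∎

**Lemma A.3.** *With probability at least $1-h^\beta$, we have $|q_b-s_i|\le C\eta$ for every block $b$ and every vertex $i$ in $b$.*

*Proof.* A block has at most $2k+1$ vertices and graph diameter at most $6k$. The radius chosen in Algorithm 1 is deterministic. The sub-Gaussian tail bound and a union bound over at most $h^{-L}$ blocks give
$$|q_b-s_i|\le6k\ell+C\min_m\Big(m\ell+\sigma\sqrt{\lambda/|A_b(m)|}\Big).$$
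If the graph ball of radius $m$ about the anchor has $V(m)$ vertices, then $|A_b(m+6k)|\ge V(m)/(2k+1)$.

Connectedness gives $V(m)\ge m$ for $m\le n$, and we take $m=\lceil(\sigma^2\lambda/\ell^2)^{1/3}\rceil$. Under quadratic growth, we take $m=\lceil(\sigma\sqrt\lambda/\ell)^{1/2}\rceil$. Both values are at most $1/h\le n$, and each gives the stated bound. ∎

**Lemma A.4.** *If $x_1,\dots,x_k\in B(0,L)$ have mutual distances at most $t$, then*
$$\Big|\tilde P(x_1,\dots,x_k)-\frac1k\sum_jP(x_j)\Big|\le C\|P\|t^2 .$$

*Proof.* The difference is a symmetric polynomial that vanishes on the diagonal. At a diagonal point, its gradients in the $k$ arguments are equal by symmetry and sum to zero. Hence they all vanish. Apply Taylor's formula at $(x_1,\dots,x_1)$. ∎

**Proof of Proposition 1.** Condition on the noise at the anchors, and assume the event of Lemma A.3. The sets $I_z$ are now fixed, and the noise at the replicates keeps its law. Choose $C_1$ so large that the bound in Lemma A.3 is at most $a/4$.

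Let $x\in S$ and let $z$ be the nearest point of $\frac a4\mathbb Z^3$, so that $|x-z|\le a/4$. Every block with a vertex in $B(x,a/4)$ belongs to $I_z$. By Lemma A.2 there are at least $c(a/h)^2$ such blocks. For large $C_1$ this gives $z\in Z$, which proves (M1).

For $z\in Z$, let $\mu_z$ be the uniform measure on the points $s_{bj}$ with $b\in I_z$ and $1\le j\le k$. It is supported on $S\cap B(z,2a)$. Put $N=|I_z|$. Then
$$\sigma\sqrt{\lambda/N}\le\sigma h\sqrt\lambda/\rho\le\rho^\beta. \tag{5}$$
It suffices to prove (M2) for the finitely many monomials $P$. There are at most $Ch^{-3}$ centers. We also use the event $\mathcal E$ that $|\xi_i|\le C\sigma\sqrt\lambda$ at all replicates, which has probability at least $1-h^\beta$.

*Case $\ell>\sigma\sqrt\lambda$.* On $\mathcal E$ we have $P(p_i)-P(s_i)=\langle\nabla P(s_i),\xi_i\rangle+O(\tau^2)$. The mean of the linear terms is at most $C\sigma\sqrt{\lambda/N}$ in absolute value, except with probability $h^{\beta+3}$.

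*Case $\ell\le\sigma\sqrt\lambda$.* Replace the arguments of $\tilde P$ one at a time. Since $\tilde P$ is affine in each,
$$\tilde P(p_{b1},\dots,p_{bk})-\tilde P(s_{b1},\dots,s_{bk})=\sum_{j=1}^k\langle W_{bj},\xi_{bj}\rangle .$$
Here $W_{bj}$ depends only on the $\xi_{bi}$ with $i<j$, and $|W_{bj}|\le C\prod_{i<j}(1+|\xi_{bi}|)$. Fix $j$. We claim that
$$\sum_{b\in I_z}|W_{bj}|^2\le CN. \tag{6}$$

If $\sigma\sqrt\lambda\le1$, then (6) holds on $\mathcal E$. Otherwise $\rho\ge h^{1/3}$, so $N\ge h^{-4/3}$. The variables $|W_{bj}|^2$ are independent over $b$, and each of their moments is bounded because $\sigma\le1$. The Marcinkiewicz–Zygmund and Markov inequalities show that (6) fails with probability $O(N^{-q})$ for every fixed $q$. We choose $q$ so that this is at most $Ch^{\beta+3}$.

Given the $\xi_{bi}$ with $i<j$, the sum $\sum_b\langle W_{bj},\xi_{bj}\rangle$ is sub-Gaussian with variance proxy $\sigma^2\sum_b|W_{bj}|^2$. So the probability that (6) holds and this sum exceeds $C\sigma\sqrt{N\lambda}$ in absolute value is at most $h^{\beta+3}$. Lemma A.4 bounds the remaining deterministic error by $C\ell^2=C\tau^2$.

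In both cases, (5) and a union bound give $|E_z(P)-\int P\,d\mu_z|\le C(\rho^\beta+\tau^2)$ for all centers and monomials. This proves (M2) for large $C_2$. ∎

## B Proof of Proposition 2

We fix the constants in the order in which they appear and take $a$ small at the end. In particular, $r$ and $\varepsilon/r\le Cr$ may be assumed smaller than any given constant.

### B.1 Sheets approximate patches

**Lemma B.1.** *The constants $K,C_3,C_4$ can be chosen so that the following hold for $z\in Z$.*

*(a) If $B(z,2r)$ meets only one patch, then $z$ has a sheet.*

*(b) Let $P$ be a sheet at $z$, let $Y$ be any patch that meets $B(z,r/2)$, and let $K'\ge1$ be fixed. Then on $B(z,K'r)$,*
$$|P|\le C(|F_Y|+\varepsilon),\qquad|F_Y|\le C(|P|+\varepsilon). \tag{7}$$
*The angle between the lines spanned by $\nabla P$ and $\nabla F_Y$ is at most $C\varepsilon/r$ on $M_Y\cap B(z,K'r)$, and at most $Cr$ on $B(z,K'r)$. Here $C$ may depend on $K'$.*

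*Proof.* (a) Let $Y$ be the patch. By (M2) it comes within $2a$ of $z$, so $|\nabla F_Y(z)|\ge1/(2L)$. Let $P$ be the Taylor polynomial of degree $k$ of $F_Y$ at $z$, divided by the first partial derivative of largest modulus there. Then $\|P\|\le C_3$, and $|P|\le Cr^\beta\le CK^\beta\varepsilon$ on $Y\cap B(z,2r)$. This set supports $\mu_{z'}$ for all $z'\in Z\cap B(z,r)$. Hence (3) holds with a constant $C_4$ that depends on $K$.

(b) Start at a point of $Y\cap B(z,r/2)$ and follow the path of (S4) for time $r/4$, ending at $y$. Put $\kappa=c_0/(4L^2)$. By Lemma A.1, $S$ and $M_Y$ coincide in $B(y,\kappa r)$.

Let $g$ be the parametrization at $y$, and let $Q$ be the Taylor polynomial of degree $k$ of $P\circ g$ at $0$. Then
$$|P\circ g-Q|(u)\le C|u|^\beta,\qquad|\nabla(P\circ g-Q)|(u)\le C|u|^{\beta-1}. \tag{8}$$
Let $m$ be the maximum of $|Q|$ on $\{|u|\le\kappa r/4\}$, attained at $u_*$. By scaling and equivalence of norms on polynomials, $|\nabla Q|\le C_*m/r$ on $\{|u|\le\kappa r\}$. The constant $C_*$ depends only on $k$ and $\kappa$. We fix $K\ge6\max\{C_*,1/\kappa\}$.

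By (M1), some $z'\in Z$ is within $a$ of $g(u_*)$, and $z'\in B(z,r)$. The measure $\mu_{z'}$ is supported in $S\cap B(g(u_*),3a)$, which lies in $B(y,\kappa r)$. It therefore lives on points $g(u)$ with $|u-u_*|\le3a$. From (8), (M2) and (3),
$$m\le\Big|\int P\,d\mu_{z'}\Big|+Cr^\beta+\frac{3aC_*m}{r}\le C\varepsilon+\frac m2 .$$
Thus $m\le C\varepsilon$.

Equivalence of norms now gives $|Q|+r|\nabla Q|\le C\varepsilon$ on $\{|u|\le K''r\}$ for any fixed $K''$. By (8), on $M_Y\cap B(y,K''r)$ we have $|P|\le C\varepsilon$, and the tangential part of $\nabla P$ is at most $C\varepsilon/r$. Also $|\nabla P|\ge1/2$ there, because $|\nabla P(z)|\ge1$ and $\nabla P$ is Lipschitz. This proves the first angle bound. The second follows because both gradients are Lipschitz and $\varepsilon\le Cr^2$.

Let $\nu$ be the unit normal of $M_Y$ at $y$. Within distance $O(r)$ of $y$, both $|\partial_\nu P|$ and $|\partial_\nu F_Y|$ lie between two positive constants. Join $x\in B(z,K'r)$ to a point $x'\in M_Y$ by a segment parallel to $\nu$, of length $O(r)$. Then $|F_Y(x)|$ and $|P(x)-P(x')|$ are both comparable to this length, and $|P(x')|\le C\varepsilon$. This gives (7). ∎

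For each sheet $P_z$, fix a patch that meets $B(z,2a)$ and call it *the patch of the sheet*. Lemma B.1(b) applies to it.

### B.2 Witnesses

**Lemma B.2.** *Let $t\le c$. If two patches meet $B(x,t)$, then $\operatorname{dist}(x,S_1)\le3Lt$. If three patches meet it, then $\operatorname{dist}(x,S_0)\le7L^2t$.*

*Proof.* Let $y\in B(x,t)$ lie on one of the patches. By (S3), $\delta_2(y)\le2Lt$, which gives the first claim.

For the second, take $e\in S_1$ within $3Lt$ of $x$. If $e$ is not a corner, it lies on a crease, and one of the three patches does not contain that crease. By (S3), $\delta_1(e)\le4L^2t$. ∎

**Lemma B.3.** *For suitable $C_5$, every $x\in\mathbb G$ within $\varepsilon$ of a $d$-cell $X$ has a $d$-witness whose patches are the defining patches of $X$.*

*Proof.* Take $x'\in X$ with $|x-x'|\le\varepsilon$, and let $Y$ be a defining patch. Follow the path of (S4) in $Y$ from $x'$ for time $3L^2r$. By (S3), its endpoint is at distance at least $3r$ from every other patch. Take $z\in Z$ within $a$ of this endpoint. Then $|z-x|\le R$. By Lemma B.1(a), $z$ has a sheet, and its patch is $Y$.

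By (7), the sheets obtained in this way are $O(\varepsilon)$ at $x$. The unit gradients of the defining functions at $x'$ have least singular value at least $1/L^2$. The unit gradients of the sheets at $x$ differ from them by $O(r)$, up to sign. ∎

### B.3 Induction on the dimension

**Corners.** By Lemma B.3, every corner is within $\varepsilon$ of $\hat S_0$.

The sheets of any witness at $x$ have distinct patches, because two sheets with the same patch have nearly parallel gradients. All these patches meet $B(x,2R)$.

Let $x$ have a 0-witness. By Lemma B.2, there is a corner $v$ with $|x-v|\le Cr$. Since $\delta_0\equiv1$, (S3) shows that all three patches contain $v$. Let $F$ be the map formed by their functions. Then $F(v)=0$. By Lemma B.1(b), $|F(x)|\le C\varepsilon$ and $DF(x)$ has least singular value at least $c$. Taylor's formula gives
$$c|x-v|\le C\varepsilon+Cr|x-v|,$$
so $|x-v|\le C\varepsilon$.

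Now let $d\in\{1,2\}$ and assume that $d_H(\hat S_{d-1},S_{d-1})\le A\varepsilon$ for a constant $A$.

**Seeds are close to true cells.** Let $(x,\mathbf P)$ be a seed. Then $\delta_d(x)\ge K_1r/2$. We claim that some $d$-cell $X$ comes within $6LR$ of $x$ and has the patches of $\mathbf P$ as its defining patches.

For $d=2$, take the patch of the sheet. For $d=1$, Lemma B.2 gives a point of $S_1$ within $6LR$ of $x$. Choose $K_1$ so that $K_1r/2>42L^3R$. Then this point is not a corner, so it lies on a crease $X$. If the patches of $X$ differed from those of $\mathbf P$, three patches would meet $B(x,6LR)$. Lemma B.2 would then give a corner within $42L^3R$ of $x$, which is impossible. This proves the claim.

By (7), $|F_X(x)|\le C\varepsilon$. Apply Lemma A.1(c) at the point of $X$ nearest to $x$. If $K_1$ is large in terms of $L$ and $c_0$, we obtain
$$\operatorname{dist}(x,X)\le C_0|F_X(x)|. \tag{9}$$

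**Choice of $C_6$ and $B_d$.** Apply (7) on $B(x,3LK_1r)$. Choose $C_6\ge C_5$ so that $|\mathbf P(y)|\le C_6\varepsilon$ at every point $y$ of this ball within $\varepsilon$ of $X$. Then choose $C_7$ so that, on this ball, $|\mathbf P(y)|\le C_6\varepsilon$ implies $|F_X(y)|\le C_7\varepsilon$. Put
$$D=C_0C_7,\qquad B_d=A+D+(3+2D)/c_0 .$$

**Growth stays close to the cell.** We show by induction along a chain that every collected point is within $D\varepsilon$ of $X$. For the seed this is (9), and the seed itself satisfies (4).

Suppose that $y$ satisfies (4), that $x'\in X$ is within $D\varepsilon$ of $y$, and that $y'$ is the next point of the chain. Then $\delta_d(x')\ge(B_d-A-D)\varepsilon$, and therefore
$$|y'-x'|+C_0|F_X(y')|\le(3+2D)\varepsilon\le c_0\delta_d(x').$$
Lemma A.1(c) gives $\operatorname{dist}(y',X)\le D\varepsilon$.

**Growth covers every cell.** Let $x$ lie in a $d$-cell $X$. If $\delta_d(x)<(L+1)(B_d+A+1)\varepsilon$, then $x$ is within $C\varepsilon$ of $\hat S_{d-1}\subset\hat S_d$.

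Otherwise, follow the path $\gamma$ of (S4) from $x$ for time $2LK_1r$. Along it,
$$\delta_d(\gamma(t))\ge\max\{t/L,\ \delta_d(x)-t\}\ge\frac{\delta_d(x)}{L+1}\ge(B_d+A+1)\varepsilon,$$
and at its end $\delta_d\ge2K_1r$. Sample the path at time steps of at most $\varepsilon$ and round each sample to the nearest point of $\mathbb G$. This gives a chain with steps of length at most $3\varepsilon$.

By Lemma B.3, the last point of the chain is a seed, with a witness whose patches define $X$. All points of the chain satisfy (4) for this seed. Traversing the chain backward, the algorithm collects a point within $\varepsilon$ of $x$.

Hence $d_H(\hat S_d,S_d)\le C\varepsilon$, which completes the induction. ∎

## C Proofs of Theorems 1–3

### C.1 Upper bounds

Propositions 1 and 2 give
$$\mathrm{err}\le C(\rho^\beta+\tau^2) \tag{10}$$
with probability at least $1-Ch^\beta$. If $\rho>c$, then (10) holds for any output, because $\mathrm{err}\le1$.

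In both cases of the definition of $\eta$, we have $\eta\le2\ell+(\sigma^2\ell\lambda)^{1/3}$. If $\ell\le\sigma$, then $\ell\le(\sigma^2\ell)^{1/3}$. So (10) gives the upper bound of Theorem 2.

Now let $\ell\le Lh$ and put $u=\sigma\sqrt\lambda\le\sqrt\lambda$. Then $\tau^2\le Luh\le CT$. Under quadratic growth, $\eta^\beta\le C(h^\beta+(uh)^{\beta/2})\le CT$. In general,
$$\frac{(u^2h)^{1/3}}{(uh)^{1/(\beta+1)}}=u^{\frac23-\frac1{\beta+1}}\,h^{\frac13-\frac1{\beta+1}} .$$
This ratio is bounded if $\beta>2$, and it is at most $\lambda^{1/6}$ if $\beta=2$. This proves the upper bounds of Theorem 1.

In the setting of Theorem 3 we thus have $\varepsilon\asymp T$ and $r\asymp T^{1/\beta}$. Proposition 1, Lemma B.1 and the first claim of Lemma B.2 use only the conditions on patches. If $z$ is flagged, then $B(z,2r)$ meets two patches, so $\operatorname{dist}(z,S_1)\le6Lr$. Conversely, let $x$ lie in two patches and take $z\in Z$ within $a$ of $x$. If $z$ has a sheet, both normal lines at $x$ are within angle $C\varepsilon/r$ of the line of $\nabla P_z(x)$. So $z$ is flagged whenever the angle between the patches exceeds $2C\varepsilon/r$. This proves the positive part of Theorem 3.

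### C.2 Lower bounds in Theorems 1 and 3

Our base surface is the boundary of the cube $[-1,1]^2\times[-2,0]$. For $L\ge L_0(\beta)$, the class contains its image under any map $\mathrm{id}+f$ with $\sup|f|+\|f\|_\beta\le c$. In particular, the top face may be replaced by the graph of a function with small $C^\beta$ norm and support in $[-\frac12,\frac12]^2$.

Our base mesh is the square grid on the cube, triangulated by diagonals. Its spacing is between $h/8$ and $h/4$, and it has a vertex at the origin. It has quadratic growth. Its image under any 2-Lipschitz map is $h$-dense and has edges of length at most $h$. Below, $\kappa\le1/100$ is a small constant.

Put $t=(\sigma h\sqrt\lambda)^{1/(\beta+1)}$ if this number is at least $h$, and $t=h/20$ otherwise. Then $t^\beta\asymp T$. Choose $J\asymp t^{-1/2}$ points $o_j$ in the middle half of an edge of the top face. Take them at mutual distances at least $\sqrt t$, each midway between consecutive vertices.

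Let $\varphi$ be smooth and supported in the unit ball, with $0\le\varphi\le\varphi(0)=1$. Under hypothesis $j$, apply the map
$$x\mapsto x+\kappa t^\beta\varphi\big((x-o_j)/t\big)e_3$$
to the cube and its mesh, and add $N(0,\sigma^2I)$ noise.

If $t=h/20$, no vertex moves. Otherwise the Kullback–Leibler divergence from the unperturbed model is at most
$$C(t/h)^2\kappa^2t^{2\beta}/\sigma^2=C\kappa^2\lambda .$$
We have $\log J\ge c\lambda$. For small $\kappa$, Fano's inequality shows that any guess of $j$ is wrong with average probability at least $1/2$.

The crease point $o_j+\kappa t^\beta e_3$ of surface $j$ is at distance at least $\kappa t^\beta$ from each of the other surfaces. An estimate of $S$, or of $S_1$, with error below $\kappa t^\beta/2$ would therefore identify $j$. This proves the lower bound in Theorem 1. It also gives $\mathcal R\ge cT$ for all $\ell\ge h$.

For Theorem 3, place the $o_j$ in the same way on the segment $[-\frac14,\frac14]\times\{0\}\times\{0\}$. Under hypothesis $j$, cut the top face into two patches along the line $x_1=o_{j,1}$, and add the cut to $S_1$. Lift the patch $x_1\ge o_{j,1}$ by the function
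$$\kappa t^{\beta-1}(x_1-o_{j,1})\,\varphi\big((x-o_j)/t\big).$$
This surface is weakly admissible, and its crease angle at $o_j$ is $\arctan(\kappa t^{\beta-1})$. The divergence bound is unchanged.

Suppose a set has both properties of Theorem 3, with an angle threshold below this value. Then it has a point within $Ct$ of $o_j$. It has no point within $Ct$ of any other $o_{j'}$, because $\operatorname{dist}(o_{j'},S_1)\ge\sqrt t$. So it identifies $j$, which cannot happen with probability $3/4$ under every hypothesis. ∎

**Remark.** The $\sqrt h$ barrier mentioned in Section 1 follows from the same computation. Let $\sigma\ge h$ and $t=c\sqrt{\sigma h}$. Slide the vertices within the top face by a bump of radius $t$ and height $\kappa t$, centered at a vertex. The divergence is $O(\kappa^2)$, so that vertex cannot be located to within $\kappa t/2$ with probability close to 1.

### C.3 Lower bound in Theorem 2

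Let $h\le\ell\le\sigma$. We use the following form of Le Cam's method.

**Lemma C.1.** *Let $S^0,S^1$ be surfaces of the class with $d_H(S^0,S^1)\ge\Delta$, where $\Delta\le1$, and fix a graph $G$. Suppose that each surface comes with a random choice of vertices and noise laws that is admissible with probability at least $0.9$. If the two resulting laws of $(p_i)$ are within $0.1$ in total variation, then $\mathcal R\ge\Delta/8$.*

*Proof.* The events $\{d_H(\hat S_2,S^\nu)<\Delta/2\}$, $\nu=0,1$, are disjoint. So one of them has probability at most $0.55$ under its own model. Under that model, with probability at least $0.35$, the configuration is admissible and the error is at least $\Delta/2$. ∎

**The term $\ell^2$.** Put $t=\kappa\ell$. Fix a smooth function $f_0$ with small $C^\beta$ norm, supported in $[-\frac14,\frac14]^2$ and equal to $cx_1^2$ for $|x|\le\frac18$. Put
$$f_1(x)=\tfrac12\big(f_0(x+te_1)+f_0(x-te_1)\big).$$
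Let $S^\nu$ be the cube with its top face replaced by the graph of $f_\nu$. Then $d_H(S^0,S^1)\ge ct^2$.

Keep the base vertices outside the square $(-\frac13,\frac13)^2$ of the top face, and give them no noise. For each grid point $y\in[-\frac12,\frac12]^2$ of that face, create $\lceil C\lambda\rceil$ new vertices labeled $y$. Join two vertices whenever their grid labels are equal or adjacent. Write
$$y^\pm=\big(y\pm te_1,\ f_0(y\pm te_1)\big).$$

- In model 0, each new vertex is placed at $y^+$ or $y^-$, independently and with equal probability. It has no noise.
- In model 1, it is placed at the midpoint $(y,f_1(y))$. Its noise moves it to $y^+$ or $y^-$ with equal probability.

The noise in model 1 is symmetric and bounded by $2t\le\sigma$, so it is admissible. In both models, edges have length at most $2(\sqrt2h/4+2t)\le\ell$. The vertices of model 1 are $h$-dense. Those of model 0 are $h$-dense if every $y^+$ is occupied, which has probability at least $0.9$. The data have the same law in both models. Lemma C.1 gives $\mathcal R\ge c\ell^2$.

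**The term $(\sigma^2\ell)^{\beta/3}$.** Put
$$t=\kappa(\sigma^2\ell)^{1/3}\ge\kappa\ell,\qquad m=\lceil\lambda\rceil,\qquad M=m^3,\qquad w=t/M .$$

*The two surfaces.* For $I\subset\{0,\dots,M-1\}$, consider the vector of power sums $\big(\sum_{j\in I}j^q\big)_{0\le q\le m}$. It takes at most $(M+1)^{(m+1)(m+2)/2}$ values, which is less than $2^M$ for small $h$. So two distinct sets $I_0,I_1$ have the same power sums up to order $m$.

Let $\psi\ge0$ be smooth and supported in $(0,1)$, with maximum 1. Let $S^\nu$ have as its top face the graph of
$$f_\nu(x,y)=\kappa w^\beta\,\psi(x/t)\sum_{j\in I_\nu}\psi(y/w-j).$$
Then $\|f_\nu\|_\beta\le C\kappa$ and $d_H(S^0,S^1)\ge\kappa w^\beta/2$.

*The vertices.* Delete the base vertices in the square $(0,t)^2$ of the top face. The remaining graph is connected and contains the origin. We cover the square by paths attached to the origin, which we call scan lines.

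Put $N=\lceil t/(\kappa\ell)\rceil\le2t/(\kappa\ell)$. A scan line has fixed offsets $x_0\in[0,\kappa\ell]$ and $y_0\in[0,w]$. It also has its own independent index $J$, uniform on $\{0,\dots,M-1\}$. With $y=y_0+Jw$, its vertices are, in order,
$$(0,\ iy/N,\ 0)\quad(1\le i\le N),\qquad\big(x_0+i\kappa\ell,\ y,\ f_\nu(x_0+i\kappa\ell,y)\big)\quad(0\le i<N).$$
They lie on $S^\nu$, and consecutive ones are within $2\kappa\ell$ of each other.

Let the two offsets run over $h/8$-nets of their intervals, and use each pair of offsets $\lceil CM\lambda\rceil$ times. With probability at least $0.9$, every pair occurs with every value of $J$, and the vertices are then $h$-dense. Their number is at most $Ch^{-2}\lambda^4\le h^{-3}$. The graph depends neither on $\nu$ nor on the random indices. Give every vertex $N(0,\sigma^2I)$ noise.

*Indistinguishability.* Stack the clean vertices of one scan line into a vector $v\in\mathbb R^{6N}$. Each vertex is within $3t$ of the origin, so
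$$|v|^2\le18Nt^2\le\frac{36t^3}{\kappa\ell}=36\kappa^2\sigma^2\le\sigma^2 .$$
Moreover $v=v_0+Jv_1+\mathbf 1_{I_\nu}(J)\,v_2$, where $v_0,v_1,v_2$ are deterministic and do not depend on $\nu$. By the choice of $I_0$ and $I_1$, the moments of $v$ up to order $m$ agree in the two models.

Let $\phi$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^{6N}$, and let $g_\nu$ be the density of the noisy scan line in model $\nu$. Expanding the exponential in the identity $\int\phi(x-v)\phi(x-v')/\phi(x)\,dx=e^{\langle v,v'\rangle/\sigma^2}$ gives
$$\int\frac{(g_0-g_1)^2}{\phi}=\sum_{q\ge0}\frac{|\mathbb E_0v^{\otimes q}-\mathbb E_1v^{\otimes q}|^2}{\sigma^{2q}\,q!}\le\sum_{q>m}\frac4{q!}\le\frac4{m!}.$$
By the Cauchy–Schwarz inequality, the total variation distance for one line is at most $(m!)^{-1/2}$.

The lines are independent, and the remaining base vertices agree in the two models. The total variation distance for all the data is therefore at most $h^{-3}(m!)^{-1/2}$, which tends to $0$ with $h$. Lemma C.1 gives
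$$\mathcal R\ge cw^\beta\ge c\lambda^{-3\beta}(\sigma^2\ell)^{\beta/3}.$$
Together with the bounds $\mathcal R\ge cT$ and $\mathcal R\ge c\ell^2$, this proves Theorem 2. ∎

## D Proof of Theorem 4

Put $t=(\sigma h)^{1/3}\ge h$ and $m_\Phi=\sum_jw_j\Phi(s_j)$, and write $m=m_{\mathrm{id}}$. The output has law $N(m_\Phi,\sigma^2|w|^2I)$, where $|w|$ is the Euclidean norm. Let $\kappa$ be a small constant.

*Large weights.* Suppose that $\sigma|w|\ge\kappa t^2$. The norm of the output has density at most $C/(\sigma|w|)$. So it differs from 1 by at least $c\kappa t^2$ with probability at least $1/2$, and $\Phi=\mathrm{id}$ works.

*Small weights.* Suppose that $\sigma|w|<\kappa t^2$, that is, $|w|<\kappa h/t$. The output is then within $3\kappa t^2$ of $m_\Phi$ with probability at least $2/3$. If $|m|<1/2$, we again take $\Phi=\mathrm{id}$. So assume $|m|\ge1/2$.

Choose coordinates $(\zeta,z)\in\mathbb C\times\mathbb R$ in which $m$ has $z=0$. Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^3$, and put
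$$\theta(x)=\tfrac t2\min\{1,\operatorname{dist}(x/t,\Pi)\},\qquad\Phi(\zeta,z)=\big(e^{i\theta(\zeta,z)}\zeta,\ z\big).$$
The function $\theta$ is $\frac12$-Lipschitz, so $\Phi$ multiplies distances on the sphere by factors between $1/2$ and $3/2$. A continuous injection of the sphere into itself is onto, so $\Phi$ is a bijection.

The variable $\theta(x)/t$ is bounded and has a fixed nondegenerate law. Hence $\mathbb Ee^{i\theta(x)}$ does not depend on $x$, and $|\mathbb Ee^{i\theta(x)}|^2\le1-c_1t^2$ for an absolute constant $c_1$.

The values of $\theta$ at two points more than $2t$ apart are independent. Each $s_j$ has at most $C(t/h)^2$ vertices within $2t$, and $\operatorname{Var}e^{i\theta(x)}\le t^2$. The last coordinate of $m_\Phi$ is $0$. Therefore
$$\mathbb E|m_\Phi|^2\le(1-c_1t^2)|m|^2+Ct^2(t/h)^2|w|^2\le(1-c_1t^2)|m|^2+C\kappa^2t^2 .$$
For small $\kappa$, some realization of $\Phi$ has $|m_\Phi|^2\le(1-c_1t^2/2)|m|^2$, and so $|m|-|m_\Phi|\ge c_1t^2/8$. One of $m$ and $m_\Phi$ is then at distance at least $c_1t^2/16$ from the sphere. We take the corresponding map and require $3\kappa\le c_1/32$. Since $t^2=(\sigma h)^{2/3}$, the theorem follows. ∎
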